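# Exact Risk of the NPMLE for Current Status Data with Shared Censoring Times: Strong Association Can Slow Down the Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the maximal risk of the nonparametric maximum likelihood estimator (NPMLE) in two current status models where several lifetimes share a censoring time. The censoring density is assumed to be bounded, and bounded away from zero on some box.

In the first model the joint distribution is unrestricted. The NPMLE is then minimax, up to constants, in Hellinger distance. Its rate is $n^{-1/4}$ if exactly one censoring time is shared, and $(\log\log n/n)^{1/4}$ if two or more are.

In the second model, two lifetimes have a Gumbel–Hougaard copula with parameter $\theta$ and a common margin whose density lies between $1/B$ and $B$, where $B$ is a large constant. They share a censoring time that stays away from the ends of their support. The worst-case $L_2$ error of the fitted margins is of exact order $\theta^{1/6}n^{-1/3}$ for $\theta\le n^{1/2}$, and $\max(\theta^{-1/2},n^{-1/3})$ for larger $\theta$. The joint NPMLE can therefore be polynomially worse than fitting each margin separately.

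**Keywords and Phrases:** Bracketing Entropy, Current Status, Gumbel–Hougaard Copula, Minimax Rate, Nonparametric Maximum Likelihood Estimation, Shared Censoring Time.

**AMS Classification:** 62G20; 62N01; 62H12.

## 1 Introduction

Lifetimes measured on one subject, such as onset times in paired organs, are usually inspected together. Wang and Ding (2000) studied association for such data. Jewell, van der Laan and Lei (2005) described the identifiable part of the bivariate distribution and estimated its smooth functionals efficiently from univariate NPMLEs. When each of $d$ lifetimes has its own censoring time, and the densities are bounded away from zero and infinity, Gao and Wellner (2013) obtained the Hellinger bound $n^{-1/3}(\log n)^{(5d-4)/6}$. For competing risks, Groeneboom, Maathuis and Wellner (2008a, 2008b) showed that both the full NPMLE and the reduced-data estimator converge at rate $n^{-1/3}$, with simulations favouring the full NPMLE.

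Deng (2009) considered a general design in which the lifetimes are divided into blocks, with one censoring time per block. The upper bounds in that paper deteriorate as the largest block grows, and for Gumbel–Hougaard copulas they improve as the association grows. Two conclusions were drawn there: fewer censoring times slow the NPMLE down, and stronger association speeds it up.

Upper bounds alone cannot establish either conclusion. We therefore ask how the risk actually depends on the blocks and on the association, and we answer with matching upper and lower bounds on the maximal risk.

For a regular censoring density and an unrestricted joint distribution, the order of the Hellinger risk depends only on whether one or several censoring times are shared (Theorem 4.1). For a Gumbel–Hougaard pair with equal margins and an interior censoring window, the order of the risk *increases* with $\theta$ up to $\theta=\sqrt n$ (Theorem 4.2). This holds even for the margins, which can be estimated at rate $n^{-1/3}$ for every $\theta$. To our knowledge both results are new.

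Related phenomena are known in other models. Birgé (1986) showed that densities close to zero can slow Hellinger rates. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over very large classes. Maathuis and Wellner (2008) proved that a continuous mark can make the interval censoring NPMLE inconsistent. The suboptimality found here occurs in a correctly specified model described by just three monotone functions.

Section 2 fixes the notation, and Section 3 gives the likelihood inequality behind both results. The theorems are stated in Section 4 and discussed in Section 5. Their proofs are in the Appendix.

## 2 Notation and Assumptions

Let $\boldsymbol X=(X_1,\dots,X_d)$ be the vector of lifetimes. Partition $\{1,\dots,d\}$ into blocks $D_1,\dots,D_p$, and let $s$ be the number of blocks with at least two elements. Block $D_l$ is inspected at time $C_l$. We observe $n$ independent copies $Z_i=(\boldsymbol C_i,S_i)$ of $(\boldsymbol C,S)$, where
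$$\boldsymbol C=(C_1,\dots,C_p),\qquad S=\bigcup_{l}\{j\in D_l: X_j\le C_l\}.$$

A *box* is a product of intervals $[u,v)$, and $|\cdot|$ denotes Lebesgue measure. We assume:

**(A1)** $\boldsymbol X$ is independent of $\boldsymbol C$. Its distribution $F_0$ belongs to the class $\mathcal F$ of all distributions on $[0,1]^d$.

**(A2)** The distribution $G$ of $\boldsymbol C$ has a density $g\le b$ on $[0,1)^p$.

**(A3)** $g\ge a>0$ on some nonempty box $T$.

Given $\boldsymbol X=\boldsymbol x$, the event $S=D$ occurs exactly when $\boldsymbol C$ lies in the box
$$R_D(\boldsymbol x)=\prod_{l=1}^p\Big[\max_{j\in D_l\cap D}x_j,\ \min_{j\in D_l\setminus D}x_j\Big),$$
where $\max\emptyset=0$ and $\min\emptyset=1$. With respect to $G\times$ counting measure, an observation therefore has density
$$\phi_F(\boldsymbol c,D)=\int 1_{R_D(\boldsymbol x)}(\boldsymbol c)\,dF(\boldsymbol x).$$
If $s\ge1$, then $F$ is not identifiable, but $\phi_F$ and the univariate margins are. We put $\phi_0=\phi_{F_0}$ and
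$$h^2(\phi,\phi')=\frac12\sum_D\int\big(\sqrt{\phi}-\sqrt{\phi'}\big)^2\,dG .$$

The law of an observation is $P$, and $P_n$ is the empirical law. The symbols $a_0,A_0$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$ and $\asymp$ depend only on $d,a,b,T$.

## 3 NPMLE of $F(\boldsymbol x)$

An NPMLE $\hat F_n$ is a measurable maximizer of $P_n\log\phi_F$ over $\mathcal F$. The maximum is attained because the vectors $(\phi_F(Z_i))_{i\le n}$ form a polytope. All results hold for every choice of maximizer.

Write $\hat\phi=\phi_{\hat F_n}$. Differentiating the likelihood along a segment gives
$$P_n(\phi_F/\hat\phi)\le1\qquad\text{for every }F\in\mathcal F. \tag{3.1}$$

Bounded transforms of the likelihood ratio are a standard tool for convex models (van de Geer, 1993, 1996). We use one that is eventually constant and also records gains in likelihood. Let
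$$\psi(v)=\begin{cases}(v-1)-(v-1)^2/8,&0\le v\le5,\\ 2,&v\ge5,\end{cases}\qquad m_F=\psi(\phi_F/\phi_0).$$
The function $\psi$ is concave, nondecreasing and $5/4$-Lipschitz, and $|\psi|\le2$.

**Proposition 3.1.** *For every $F\in\mathcal F$,*
$$Pm_F\le-\tfrac14h^2(\phi_F,\phi_0),\qquad Pm_F^2\lesssim h^2(\phi_F,\phi_0). \tag{3.2}$$
*At any observation where $0<\phi_F\le2\phi_0$,*
$$1-\phi_F/\hat\phi\le m_{\hat F_n}-\log(\phi_F/\phi_0). \tag{3.3}$$
*If $0<\phi_F\le2\phi_0$ at all observations, then*
$$P_nm_{\hat F_n}\ge P_n\log(\phi_F/\phi_0). \tag{3.4}$$

*Proof.* We have $v-1-\psi(v)\ge(\sqrt v-1)^2/8$ and $|\psi(v)|\lesssim|\sqrt v-1|$. Together with $P(\phi_F/\phi_0-1)=-\int_{\{\phi_0=0\}}\phi_F$, these give (3.2).

On $(0,5]$ the derivative of $\psi(v)-\log v$ is $(v-1)(4-v)/(4v)$. Since $\psi(1)=0$ and $\psi(5)>\log5$, we have $\psi\ge\log$ there. Hence, for $0<u\le2$ and $v>0$,
$$1-u/v+\log u\le\min(\log v,\,1+\log2)\le\psi(v).$$
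This is (3.3). Averaging it and using (3.1) gives (3.4). ∎

## 4 Asymptotic Properties of NPMLE

We first consider the effect of the blocks. Set
$$L_n=\begin{cases}1,&s=1,\\ \log\log n,&s\ge2.\end{cases}$$

**Theorem 4.1.** *Suppose that (A1)–(A3) hold and $s\ge1$. Then, for all sufficiently large $n$,*
$$\inf_{\tilde\phi}\sup_{F_0\in\mathcal F}\mathbb E\,h^2(\tilde\phi,\phi_0)\ \asymp\ \sup_{F_0\in\mathcal F}\mathbb E\,h^2(\hat\phi,\phi_0)\ \asymp\ \Big(\frac{L_n}{n}\Big)^{1/2},$$
*where the infimum is over all estimators. The upper bound does not need (A3).*

**Remarks**

(i) Once $s$ is given, the block sizes affect only the constants. Four lifetimes inspected together have a faster minimax Hellinger rate than four lifetimes inspected in two pairs. The two losses refer, of course, to different observations.

(ii) The suprema do not change if $F_0$ must have a density bounded away from zero and infinity, with unspecified bounds. Such distributions are weakly dense, and $F\mapsto\phi_F$ is continuous from weak convergence to $L_1$.

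(iii) The slow rates come from rare outcomes. If $\phi_0$ is bounded away from zero on the support of $G$, then (T1), (T4) and Lemma A.1 below immediately give the rate $n^{-1/3}(\log n)^{2(p-1)/3}$.

(iv) With two shared times, the boxes $R_D(\boldsymbol x)$ include freely placed rectangles with about $\log n$ different shapes. Specifying a shape costs $\log\log n$ bits. The same factor occurs for $\varepsilon$-nets of rectangles (Aronov, Ezra and Sharir, 2010; Pach and Tardos, 2013), and our lower bound is in the spirit of the latter paper.

We next consider the effect of association, under the following assumption.

**(A4)** $d=2$ and $p=1$. The box in (A3) is $T=[t_0,t_1)$ with $0<t_0<t_1<1$, and $g=0$ outside $T$.

Let $\mathcal H_B$ be the class of distribution functions on $[0,1]$ with density between $1/B$ and $B$. For $\theta\ge1$ and $H\in\mathcal H_B$, let the true distribution be
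$$F_{\theta,H}(x_1,x_2)=\exp\Big\{-\big[(-\log H(x_1))^\theta+(-\log H(x_2))^\theta\big]^{1/\theta}\Big\}.$$
As in Deng (2009), the NPMLE is still computed over all of $\mathcal F$. Denote its margins by $\hat F_{n1}$ and $\hat F_{n2}$, and define
$$\rho(n,\theta)=\begin{cases}\theta^{1/3}n^{-2/3},&1\le\theta\le n^{1/2},\\ \theta^{-1},&n^{1/2}\le\theta\le n^{2/3},\\ n^{-2/3},&\theta\ge n^{2/3}.\end{cases}$$

**Theorem 4.2.** *Suppose that (A1)–(A4) hold. There is $B_0=B_0(a,b,T)$ such that, for each $B\ge B_0$, all sufficiently large $n$ and all $\theta\ge1$,*
$$\sup_{H\in\mathcal H_B}\mathbb E\sum_{j=1}^2\int(\hat F_{nj}-H)^2\,dG\ \asymp\ \sup_{H\in\mathcal H_B}\mathbb E\,h^2(\hat\phi,\phi_0)\ \asymp\ \rho(n,\theta).$$
*The constants and the threshold for $n$ depend only on $a,b,T,B$.*

The univariate NPMLE of $H$ has squared $L_2(G)$ risk $O(n^{-2/3})$ uniformly over $\mathcal H_B$, whatever the value of $\theta$. The rate is classical (van de Geer, 1993), and the uniform bound follows from Step 1 of the proof of Theorem 4.2 applied with $d=1$. This gives the following comparison.

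**Corollary 4.1.** *In the setting of Theorem 4.2, let $\theta_n\to\infty$ with $\theta_n=o(n^{2/3})$. Then the maximal risk of the margins of the joint NPMLE, divided by that of the two univariate NPMLEs, tends to infinity. For $\theta_n=\sqrt n$, the worst-case root mean square errors are of order $n^{-1/4}$ and $n^{-1/3}$, respectively.*

The proof shows where the loss comes from. When $\theta$ is large, few pairs have exactly one failure at inspection. The likelihood gains a great deal by overfitting these pairs, and to do so it needs probability mass wherever they occur. The NPMLE therefore moves mass into intervals where the true marginal density is low, which biases the margins.

## 5 Concluding Remarks

In terms of maximal risk, and under the assumptions above, larger blocks need not slow the NPMLE, while stronger association can. If the margins of a strongly associated pair are the target, separate univariate fits have the better guarantee.

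Both theorems are worst-case statements, and the least favourable distributions depend on $n$. They do not contradict the upper bounds of Deng (2009), which concern a fixed distribution. For fixed $\theta$, Theorem 4.2 gives the rate $n^{-1/3}$, with a worst-case constant of order $\theta^{1/6}$. We have not treated unequal margins, or censoring windows that reach the ends of the support, in that theorem.

## A Appendix

The classes of distributions below are defined by strict inequalities. Rounding $\boldsymbol X$ down to finer and finer grids approximates $\phi_F$ pointwise, so suprema over these classes reduce to countable suprema.

We use four known results. In the first two, $\mathcal M$ is a class of functions with $|f|\le2$ and $Pf^2<\sigma^2$, and $Y=\sup_{f\in\mathcal M}(P_n-P)f$.

**(T1)** (van der Vaart and Wellner, 1996, Lemma 3.4.2.) If $\mathcal I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal M,L_2(P))}\,d\epsilon$, then
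$$\mathbb EY\lesssim \mathcal I/\sqrt n+\mathcal I^2/(n\sigma^2).$$

**(T2)** (Talagrand's inequality; Bousquet, 2002.) With probability at least $1-e^{-x}$,
$$Y\le2\mathbb EY+A_0\big(\sigma\sqrt{x/n}+x/n\big).$$

**(T3)** (Contraction; Ledoux and Talagrand, 1991, Section 4.2.) For independent random signs $\varepsilon_i$, $L$-Lipschitz maps $\varphi_i$, and $v$ ranging over a bounded subset of $\mathbb R^n$,
$$\mathbb E\sup_v\sum_i\varepsilon_i\varphi_i(v_i)\le L\,\mathbb E\sup_v\sum_i\varepsilon_iv_i .$$

**(T4)** (Gao, 2013; see Gao and Wellner, 2013, Theorem 6.1.) The distribution functions on $[0,1]^p$ have bracketing entropy at most $A_0\epsilon^{-1}\log^{2p-2}(e+1/\epsilon)$ in Lebesgue $L_4$, and hence in $L_2$. For $p=1$, the bound $A_0/\epsilon$ holds for monotone $[0,1]$-valued functions under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Put
$$\mathcal F(r)=\{F:h^2(\phi_F,\phi_0)<r\},\qquad Y(r)=\sup_{F\in\mathcal F(r)}(P_n-P)m_F.$$

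**Lemma A.1.** *If $\mathbb EY(r)\le r/16$, then with probability at least $1-e^{-a_0nr}$ we have $Y(r)<r/4$ and $\hat F_n\in\mathcal F(r)$.*

*Proof.* The first claim follows from (T2) and (3.2). Suppose that $\hat F_n\notin\mathcal F(r)$. For every $r'<r$, the segment from $F_0$ to $\hat F_n$ contains an $F$ with $h^2(\phi_F,\phi_0)=r'$. Taking $F_0$ in (3.4) gives $P_nm_{\hat F_n}\ge0$, so $P_nm_F\ge0$ by concavity. Then (3.2) gives $Y(r)\ge r'/4$. Hence $Y(r)\ge r/4$. ∎

For an integer $K\ge1$, let $\mathcal Q_K$ consist of the functions $q=\int1_R\,d\mu(R)$, where $\mu$ is a sub-probability measure on boxes in $[0,1)^p$ with $\int|R|_1\,d\mu\le1/K$. Here $|R|_1$ is the length of the first side of $R$.

**Lemma A.2.** *For all $\epsilon>0$,*
$$\log N_{[\,]}\big(\epsilon,\{q\wedge K^{-1}:q\in\mathcal Q_K\},L_4\big)\lesssim\epsilon^{-1}\log^{2p-2}\big(e+1/(K\epsilon)\big).$$

*Proof.* By inclusion–exclusion, each $q$ is a signed sum of $2^p$ sub-distribution functions. So (T4) gives the case $K=1$. For general $K$ we may assume $K\epsilon<1$, since otherwise one bracket suffices.

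Cut the cube into $K$ equal slabs along the first coordinate. A box meets at most $2+K|R|_1$ slabs. Hence the masses $\mu_i$ of the boxes meeting slab $i$ sum to at most $3$. The integers $k_i=\lfloor K\mu_i\rfloor+1$ sum to at most $4K$, so there are at most $2^{4K}\le2^{4/\epsilon}$ possible sequences $(k_i)$. Fix one of them.

The slabs with $k_i>(K\epsilon)^{-4}$ have total volume at most $4(K\epsilon)^4$. On these we use the bracket $[0,1/K]$.

On any other slab, stretched to the unit cube, $q$ belongs to $(k_i/K)\mathcal Q_1$. Brackets of size $\epsilon$ for that class have entropy at most
$$A_0\frac{k_i}{K\epsilon}\log^{2p-2}\big(e+(K\epsilon)^{-5}\big).$$
Summing over $i$ and truncating at $1/K$ gives brackets of size at most $5^{1/4}\epsilon$ with the stated entropy. ∎

The next lemma is a form of Solyanik's (1993) estimate for the strong maximal operator. The proof follows the coordinatewise iteration of Hagelstein and Parissis (2013).

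**Lemma A.3.** *Let $W\subset[0,1)^p$ be Borel and $0<\eta<1$. There is a Borel set $W'\subset W$ with $|W\setminus W'|\le2p\eta$ such that $|R\cap W|\ge\eta^p|R|$ for every box $R\subset[0,1)^p$ that meets $W'$.*

*Proof.* Put $W^0=W$. Obtain $W^l$ from $W^{l-1}$ by deleting every point that lies on a segment of the cube, in direction $l$, on which $W^{l-1}$ has density less than $\eta$. It suffices to consider relatively open segments with rational ends.

On a given line, any finite family of such segments has a subfamily with the same union and overlap at most two. So each step deletes measure at most $2\eta$.

By induction and Fubini's theorem, if $\boldsymbol c\in W^l\cap R$, then $W$ has density at least $\eta^l$ in the section of $R$ through $\boldsymbol c$ along the first $l$ directions. Take $W'=W^p$. ∎

### The proof of Theorem 4.1

Let $\delta=(L_n/n)^{1/2}$ and $r=t\delta$, where $t\ge1$ is a constant and $n\ge n_0(t)$. Implied constants do not depend on $t$. Fix $D$, write $q_F=\phi_F(\cdot,D)$ and $q_0=q_{F_0}$, and set
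$$M(V)=\mathbb E\sup_{F\in\mathcal F(r)}(P_n-P)\big(m_F1_{V\times\{D\}}\big).$$
Steps 1–4 show that $M([0,1)^p)\lesssim\delta\sqrt t$. Summing over $D$, choosing $t$ large and applying Lemma A.1 then proves the upper bound.

**Step 1: Decomposition of the cube.** Let $\Omega=\{q_0>\delta\}$ and $w=1_\Omega\,g/q_0$. Since $|m_F|\le2$, we have $M(\Omega^c)\le4\delta$.

Put $\eta_k=2^{-k}$, and let $k^*$ be the first index with $\eta_{k^*}\le(\log n)^{-8p}$. For $1\le k\le k^*$, apply Lemma A.3 with $\eta=\eta_k$ to
$$\{q_0\le\delta/\eta_k,\ g\ge\eta_k\}\cap[\eta_k,1-\eta_k]^p,$$
and call the resulting subset $W_k$. Set $W_0=\emptyset$.

Everywhere $w\le b/\delta$. Outside $W_k$ we have $w\lesssim\eta_k/\delta$, except on a set of volume at most $4p\eta_k$. Hence
$$\|w1_{W_k^c}\|_2\lesssim\sqrt{\eta_k}/\delta. \tag{A.1}$$

For $F\in\mathcal F(r)$, let $\mu_{F,k}$ be the law of $R_D(\boldsymbol X)$ under $F$, restricted to the boxes that meet $W_k$. On $W_k$ we have $q_F=\int1_R\,d\mu_{F,k}$. Lemma A.3 and the inequality
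$$q_F\le2q_0+2(\sqrt{q_F}-\sqrt{q_0})^2 \tag{A.2}$$
give
$$\int|R|\,d\mu_{F,k}\le\eta_k^{-p-1}(2\delta/\eta_k+4r)\le6r\eta_k^{-p-2}. \tag{A.3}$$

**Step 2: A bracketing bound.** Suppose that $V\subset\Omega$ satisfies $\|w1_V\|_2\lesssim\sqrt\eta/\delta$ for some $\eta\in[\eta_{k^*},1]$. Suppose also that, for each $F\in\mathcal F(r)$, there is $q\in\mathcal Q_K$ with $m_F=\psi((q\wedge K^{-1})/q_0)$ on $V\times\{D\}$.

A nonnegative bracket $[u,v]$ for $q\wedge K^{-1}$ gives a bracket for $m_F1_{V\times\{D\}}$. Its squared $L_2(P)$ size is at most
$$\tfrac{25}{16}\int_V(v-u)^2w\lesssim\tau^2\|v-u\|_4^2,\qquad\tau=\eta^{1/4}\delta^{-1/2}.$$
By Lemma A.2, the entropy at $\epsilon$ is $\lesssim(\tau/\epsilon)\log^{2p-2}(e+\tau/(K\epsilon))$. With $\sigma\asymp\sqrt r$, this gives $\mathcal I\lesssim t^{1/4}\Theta$ for large $n$, where
$$\Theta=\eta^{1/8}\log^{p-1}\big(e+1/(K\delta)\big).$$
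Since $n\delta^2\ge1$, (T1) yields
$$M(V)\lesssim\delta t^{1/4}(\Theta+\Theta^2). \tag{A.4}$$
Taking $K=1$ and $\eta=\eta_{k^*}$ shows that $M(V)\lesssim\delta t^{1/4}$ for every $V\subset\Omega\setminus W_{k^*}$.

**Step 3: One shared time.** Let $D_1$ be the shared block. Every side of $R_D(\boldsymbol x)$ other than the first then has $0$ or $1$ as an endpoint. If the box meets $W_k$, these sides have length at least $\eta_k$. By (A.3),
$$\int|R|_1\,d\mu_{F,k}\le1/K,\qquad K=\lfloor\eta_k^{2p+1}/(6r)\rfloor\ge1 .$$
On $W_k$ we have $1/K\ge5q_0$, so truncating $q_F$ at $1/K$ does not change $m_F$.

Therefore (A.4) applies to $V_k=(\Omega\cap W_k)\setminus\bigcup_{j<k}W_j$, using (A.1) with index $k-1$. Here $\Theta\lesssim2^{-k/8}(k+\log t)^{p-1}$, so $\sum_kM(V_k)\lesssim\delta\sqrt t$. Step 2 covers the rest of $\Omega$.

**Step 4: Several shared times.** It remains to treat $V=\Omega\cap W_{k^*}$. Write $\eta=\eta_{k^*}$ and $\epsilon=\eta^{p+3}$.

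Given a box $R$, first enlarge it within the cube to volume $\delta$ if it is smaller. Then, if its $l$th side has length in $(2^{-j_l-1},2^{-j_l}]$, round the ends of that side outward to multiples of $\epsilon2^{-j_l}$. The resulting box $R^+$ satisfies $|R^+\setminus R|\lesssim\epsilon|R|+\delta$.

Since $2^{\sum j_l}\le1/\delta$, there are $O(\log^pn)$ vectors $(j_l)$. Each produces $O(\epsilon^{-2p}2^{\sum j_l})$ rounded boxes, of volume $O(2^{-\sum j_l})$. Put $\nu(Q)=\int_{Q\cap V}w\le b|Q|/\delta$. Summing over all rounded boxes $Q$ gives
$$\sum_Q(1+\nu(Q))\le\delta^{-1}(\log n)^{A_0}. \tag{A.5}$$

Let $q^+=\int1_{R^+}\,d\mu_{F,k^*}=\sum_Q\alpha_Q1_Q$. Then $q^+\ge q_F$ on $V$, and (A.3) gives $\int_V(q^+-q_F)\,dG\lesssim\delta$. Replacing $q_F$ by $q^+$ therefore decreases $(P_n-P)(m_F1_{V\times\{D\}})$ by at most $A_0\delta$. By (A.2),
$$\sum_Q\alpha_Q\le1,\qquad\sum_Q\alpha_Q\nu(Q)=\int_V\frac{q^+}{q_0}\,dG\lesssim t. \tag{A.6}$$
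Since $q_0\le\delta/\eta$ on $V$, we may replace each $\alpha_Q$ by $\alpha_Q\wedge(5\delta/\eta)$ without changing $\psi(q^+/q_0)$ there.

Define
$$\xi_Q=\sum_i\varepsilon_i\,\frac{1\{S_i=D,\ \boldsymbol C_i\in Q\cap V\}}{q_0(\boldsymbol C_i)} .$$
Symmetrization and (T3) give, for any thresholds $\lambda_Q\ge0$,
$$M(V)\lesssim\delta+\frac1n\sup_F\sum_Q\alpha_Q\lambda_Q+\frac{\delta}{n\eta}\sum_Q\mathbb E(\xi_Q-\lambda_Q)_+ . \tag{A.7}$$

The variable $\xi_Q$ has variance $n\nu(Q)$, and its summands are bounded by $1/\delta\le\sqrt n$. Take $\lambda_Q=\sqrt{2n\nu(Q)y}+y/\delta$ with $y\ge1$. Integrating Bernstein's inequality gives
$$\mathbb E(\xi_Q-\lambda_Q)_+\le2e^{-y}\sqrt n\,(1+\nu(Q)).$$
Let $y$ be a large multiple of $\log\log n$. By (A.5), the last term of (A.7) is then $O(n^{-1/2})$. By (A.6) and the Cauchy–Schwarz inequality, the middle term is
$$\lesssim\sqrt{ty/n}+y/(n\delta)\lesssim\delta\sqrt t .$$
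This completes the upper bound.

**Step 5: The lower bound.** Let $s'=\min(s,2)$, and suppose that the first $s'$ blocks are shared. Let $D$ contain exactly one index from each of these blocks, and no other index. Identify the product of the first $s'$ sides of $T$ affinely with $[0,1)^{s'}$.

Let $\mathcal D$ be the family of dyadic boxes of volume $2^{-k}$ in this cube. For each $Q\in\mathcal D$ there is a point $\boldsymbol x_Q$ with $R_D(\boldsymbol x_Q)=Q\times[0,1)^{p-s'}$.

Put $N=2^{k-4}$. Draw $\omega=(Q_1,\dots,Q_N)$ independently and uniformly from $\mathcal D$. Let $F_\omega$ give mass $1/N$ to each $\boldsymbol x_{Q_i}$, and write $\phi_\omega=\phi_{F_\omega}$ and $\bar\phi=\mathbb E\phi_\omega$. Pointwise, $\operatorname{Var}\phi_\omega\le\bar\phi/N$, so $\mathbb E\chi^2(\phi_\omega,\bar\phi)\le2^d/N$. The mutual information between $\omega$ and the sample is therefore at most $2^dn/N$.

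Let $U_\omega=\bigcup_iQ_i$. Let $\pi(\omega)$ be the fraction of $Q\in\mathcal D$ with $|Q\cap U_\omega|\ge|Q|/2$. If $s'=1$, then always $\pi(\omega)\le\pi_0:=1/16$.

If $s'=2$, there are $k+1$ shapes. A rectangle of shape $j$ meets $2^{|j-j'|}$ rectangles of shape $j'$, each in a fraction $2^{-|j-j'|}$ of its area. Thus $\sum_i|Q\cap Q_i|/|Q|$ has mean $1/16$ and variance at most $3/(16(k+1))$. Chebyshev's inequality gives $\mathbb E\pi(\omega)\le1/(k+1)$, and we put $\pi_0=4/(k+1)$.

In either case, call $\omega$ *typical* if $\pi(\omega)\le\pi_0$. This event has probability at least $3/4$.

Fix a typical $\omega'$. Since $\phi_{\omega'}(\cdot,D)$ vanishes outside $U_{\omega'}\times[0,1)^{p-s'}$,
$$h^2(\phi_\omega,\phi_{\omega'})\gtrsim N^{-1}\sum_i|Q_i\setminus U_{\omega'}| .$$
Let $\zeta^2$ be a sufficiently small multiple of $1/N$. Then $h(\phi_\omega,\phi_{\omega'})<2\zeta$ forces at least half of the $Q_i$ to be at least half covered by $U_{\omega'}$. This has probability at most $(4\pi_0)^{N/2}$.

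By the triangle inequality, the typical $\omega$ within distance $\zeta$ of any fixed density also have probability at most $(4\pi_0)^{N/2}$. Fano's argument, that is, data processing between the joint law and the product of its margins, gives
$$\Pr\{\omega\text{ typical},\ h(\tilde\phi,\phi_\omega)<\zeta\}\le\frac{2^dn/N+\log2}{(N/2)\log(1/(4\pi_0))}.$$
Choose $k$ so that $N$ is within a factor two of a large multiple of $\sqrt{n/L_n}$. Then $\log(1/(4\pi_0))\asymp L_n$, and the right side is at most $1/4$. Every estimator therefore has Bayes risk at least $\zeta^2/2\asymp\delta$. ∎

### The proof of Theorem 4.2

Write $\rho=\rho(n,\theta)$ and $\gamma=2^{1/\theta}$. The cell probabilities are
$$\phi_0(c,\{1,2\})=H(c)^\gamma,\qquad\phi_0(c,\emptyset)=1-2H(c)+H(c)^\gamma,$$
$$\phi_0(c,\{1\})=\phi_0(c,\{2\})=H(c)-H(c)^\gamma .$$
Call the first two outcomes *concordant* and the last two *discordant*.

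Note that $\gamma-1\asymp1/\theta$. Suppose that $H(T)$ lies in a fixed compact subinterval of $(0,1)$. Then the concordant probabilities are $\asymp1$ and the discordant ones are $\asymp1/\theta$. Their logarithms are Lipschitz functions of $H(c)$, uniformly in $\theta$. For two such margins,
$$\big|\phi_{F_{\theta,H'}}/\phi_{F_{\theta,H}}-1\big|\lesssim|H'-H|\quad\text{on }T. \tag{A.8}$$

Constants depend on $H$ only through that compact subinterval. The margins used in Steps 2–5 converge uniformly to the identity, so the constants there do not depend on $B$. "With high probability" means with probability tending to one uniformly in $\theta$.

**Step 1: The upper bound.** Let $r=t\rho$. Each $\phi_F(\cdot,D)$ is a difference of two monotone $[0,1]$-valued functions. If $\phi_0(\cdot,D)\ge v$ on $T$, then (T4) shows that the functions $m_F1\{S=D\}$ have bracketing entropy $\lesssim1/(\epsilon\sqrt v)$ in $L_2(P)$. By (T1), this cell contributes to $\mathbb EY(r)$ at most
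$$A_0\,r(x+x^2),\qquad x=(vn^2r^3)^{-1/4}. \tag{A.9}$$

We have $x\lesssim t^{-3/4}$ for the concordant cells. The same holds for the discordant cells when $\theta\le\sqrt n$. When $\theta>\sqrt n$, the discordant cells contribute at most $A_0/\theta\le A_0r/t$, because $|m_F|\le2$.

So Lemma A.1 applies for a large constant $t$, which is now fixed. It gives $\mathbb Eh^2(\hat\phi,\phi_0)\lesssim\rho$. Bounding total variation by Hellinger distance at each $c$ gives
$$\int(\hat F_{nj}-H)^2\,dG\le2h^2(\hat\phi,\phi_0).$$
It remains to prove the lower bound for the margins.

**Step 2: The lower bound $n^{-2/3}$.** Divide $T$ into equal intervals $J$ of length $\ell$, a small multiple of $n^{-1/3}$. Let $u_J(c)=\operatorname{dist}(c,J^c)$. For signs $\sigma_J$, put
$$H_\sigma(c)=c+\tfrac12\sum_J\sigma_Ju_J(c),$$
so that $H_\sigma\in\mathcal H_2$. Changing one sign changes the margin by $\asymp\ell^3$ in squared $L_2(G)$ distance. By (A.8), it changes the law of an observation by $O(\ell^3)$ in squared Hellinger distance. Assouad's lemma gives maximal risk $\gtrsim n^{-2/3}$ for every estimator.

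We may therefore assume that
$$\rho\ge A_1n^{-2/3}, \tag{A.10}$$
where the constant $A_1>1$ will be chosen last. This implies $A_1^3\le\theta\le n^{2/3}$.

**Step 3: A staircase margin.** Let $0<\kappa\le1/10$ and $0<\beta\le1$. Divide $T$ into intervals $I=[i,i+\Delta)$ of a common length $\Delta\in[\beta\sqrt\rho/2,\ \beta\sqrt\rho]$.

Let $H(c)=c$ outside $T$ and at the ends of each $I$. Give $H$ density $\kappa$ on $[i,i+(1-\kappa)\Delta)$, and constant density on the rest of $I$. Then $H\in\mathcal H_{1/\kappa}$ and $|H(c)-c|\le\Delta$. From now on $F_0=F_{\theta,H}$. Put
$$I^\circ=[i+\kappa\Delta,\ i+(1-2\kappa)\Delta),\qquad E=\bigcup_II^\circ .$$

Call $F$ *close* if both of its margins satisfy $\int_T|F_j-H|<\kappa^2\Delta$. Compare the averages of $F_j$ over the two intervals of length $\kappa\Delta$ adjacent to $I^\circ$. By monotonicity,
$$\Pr\nolimits_F(X_j\in I^\circ)\le\kappa\Delta+(\kappa\Delta)^{-1}\int_I|F_j-H| .$$
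Every close $F$ therefore satisfies
$$\Pr\nolimits_F(X_1\in E)+\Pr\nolimits_F(X_2\in E)\le4\kappa . \tag{A.11}$$

If $\hat F_n$ is not close, its marginal loss is at least $a\kappa^4\Delta^2$. It is thus enough to choose the constants so that $\hat F_n$ fails to be close with probability at least $1/2$.

In the next two steps, $J$ ranges over a second partition of $T$ into equal intervals, of length $\ell\in[1/(2n\rho),\ 1/(n\rho)]$. Implied constants do not depend on $\kappa$ or $A_1$.

**Step 4: The case $\theta\ge A_2\sqrt n$.** The constant $A_2\ge1$ is chosen at the end of this step. Here $\rho=1/\theta$, and we take $\beta=1$.

By (A.10), $\ell/\Delta\le2A_1^{-3/2}$, which is at most $\kappa$ once $A_1$ is large. The intervals $J\subset E$ then cover at least half of $T$.

Let $\mathcal J$ consist of those $J\subset E$ that contain a censoring time with outcome $\{1\}$, and let $c_J$ be the first such time. Each $J\subset E$ belongs to $\mathcal J$ with probability $\gtrsim1$, and these events are pairwise negatively correlated. Hence $\operatorname{card}\mathcal J\gtrsim n\rho$ with high probability. The number $N_d$ of discordant observations is $\lesssim n\rho$ with high probability.

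We construct a competitor $F^*$. Start from the uniform distribution on the diagonal. For each $J\in\mathcal J$, move the mass over $J$ to the point $(c_J,c_J+\epsilon)$, where $\epsilon>0$ is so small that $(c_J,c_J+\epsilon]$ lies in $J$ and contains no censoring time. Then $\phi_{F^*}(c_J,\{1\})=\ell$.

The first margin $H^*$ of $F^*$ depends only on the discordant observations, and $|H^*(c)-c|\le\ell$. At concordant observations, $\phi_{F^*}$ equals $H^*$ for the outcome $\{1,2\}$ and $1-H^*$ for the outcome $\emptyset$. So the numbers $x_i=(\phi_{F^*}/\phi_0)(Z_i)-1$ satisfy
$$|x_i|\lesssim\Delta+\ell+1/\theta\lesssim\sqrt\rho .$$

Condition on the discordant observations and their indices. The remaining $x_i$ are then independent, with mean $1/P(\text{concordant})-1\ge0$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and Chebyshev's inequality, we get
$$-\sum_{\rm conc}\log(1+x_i)\lesssim n\rho$$
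with high probability.

Let $\hat q=\hat\phi(\cdot,\{1\})$. Apply (3.1) to $F^*$, and apply (3.3) at the concordant observations. With high probability,
$$\sum_{J\in\mathcal J}\frac{\ell}{\hat q(c_J)}\le3N_d+nP_nm_{\hat F_n}-\sum_{\rm conc}\log(1+x_i)\lesssim n\rho ,$$
where we used $P_nm_{\hat F_n}\le Y(r)<r/4$ from Step 1. The Cauchy–Schwarz inequality now gives
$$\sum_{J\in\mathcal J}\hat q(c_J)\ge a_1, \tag{A.12}$$
for a constant $a_1>0$ that does not depend on $A_2$ or $\kappa$.

On the other hand, the oscillation of $\hat q$ on $J$ is at most $\Pr_{\hat F_n}(X_1\in J)+\Pr_{\hat F_n}(X_2\in J)$. By (A.2), $\int_T\hat q\lesssim\rho$ when $\hat F_n\in\mathcal F(r)$. If $\hat F_n$ is also close, (A.11) gives
$$\sum_{J\in\mathcal J}\hat q(c_J)\le\ell^{-1}\int_T\hat q+4\kappa\le A_0n\rho^2+4\kappa\le A_0A_2^{-2}+4\kappa .$$
Fix $A_2$ so that the first term is below $a_1/2$. For $\kappa<a_1/8$ this contradicts (A.12). So, with high probability, $\hat F_n$ is not close.

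**Step 5: The case $\theta<A_2\sqrt n$.** Constants may now depend on $A_2$. We have
$$n^2\rho^3\asymp\theta,\qquad n\theta\ell^3\asymp1,\qquad\theta\ell\lesssim1,\qquad\theta\ell^2\asymp\rho .$$
We show that $P_nm_{\hat F_n}$ is at least a fixed multiple of $\rho$, and that close distributions are unlikely to reach this value.

*The available gain.* Let $\phi_*$ be the density corresponding to the copula with uniform margins, and let $U(c)=c-c^\gamma$. With $u_J(c)=\operatorname{dist}(c,J^c)$, put $u_\sigma=\epsilon\sum_J\sigma_Ju_J$. Here $\epsilon\le1$ is a constant small enough that $|u_\sigma|\le U/2$. Obtain $\phi_\sigma$ from $\phi_*$ by adding $u_\sigma$ in cell $\{1\}$ and subtracting it in cell $\{2\}$.

Under $\phi_\sigma(c,\cdot)$, the four nontrivial increasing families of subsets of $\{1,2\}$ have probabilities
$$c^\gamma,\qquad c+u_\sigma(c),\qquad c-u_\sigma(c),\qquad 2c-c^\gamma .$$
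All four are nondecreasing in $c$. By Strassen's (1965) theorem, stochastically ordered laws on a finite partially ordered set have a monotone coupling. The laws at the ordered censoring times can thus be realized by one increasing sequence of random sets.

Let $X_j$ be the first of these times at which $j$ belongs to the set, or $1$ if there is none. This defines $F\in\mathcal F$ with $\phi_F=\phi_\sigma$ at all observations. By (A.8), $0<\phi_\sigma\le2\phi_0$ on $T$ for large $n$. So (3.4) gives
$$nP_nm_{\hat F_n}\ge\Gamma:=\max_\sigma\sum_i\log(\phi_\sigma/\phi_0)(Z_i).$$

Define
$$Y_{iJ}=\big(1\{S_i=\{1\}\}-1\{S_i=\{2\}\}\big)\,u_J(C_i)/U(C_i),\qquad\xi_J=\sum_iY_{iJ}.$$
The $Y_{iJ}$ are symmetric and bounded by $A_0$, and $\mathbb E\xi_J^2\asymp n\theta\ell^3\asymp1$. Hence $\mathbb E\xi_J^4\lesssim1$, and Hölder's inequality gives $\mathbb E|\xi_J|\gtrsim1$.

Write $\log(\phi_\sigma/\phi_0)=\log(\phi_\sigma/\phi_*)+\log(\phi_*/\phi_0)$. Using $\log(1+x)\ge x-x^2$ in both terms, and (A.8) in the second,
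$$\mathbb E\Gamma\ge\sum_J\big(\epsilon\,\mathbb E|\xi_J|-\epsilon^2\,\mathbb E\xi_J^2\big)-A_0n\Delta^2 .$$
There are $\asymp n\rho$ intervals $J$. Fixing first $\epsilon$ and then $\beta$ small, we obtain $\mathbb E\Gamma\ge2a_2n\rho$ for a constant $a_2>0$.

Uniformly in $\sigma$,
$$|\log(\phi_\sigma/\phi_0)|\lesssim\Delta+\theta\ell\,1\{\text{discordant}\}.$$
The right side has second moment $O(\rho)$, so the Efron–Stein inequality gives $\operatorname{Var}\Gamma\lesssim n\rho$. Since $Pm_F\le0$ for every $F$, with high probability
$$(P_n-P)m_{\hat F_n}\ge a_2\rho\quad\text{and}\quad\hat F_n\in\mathcal F(r). \tag{A.13}$$

*The gain of close distributions.* Let $Y'$ be the supremum of $(P_n-P)m_F$ over the close $F\in\mathcal F(r)$. Since $F_0$ is one of them, $Y'\ge0$. By (A.9), the concordant cells contribute $O(\rho\theta^{-1/4})$ to $\mathbb EY'$.

The function $\phi_F(\cdot,\{j\})$ is the distribution function of $X_j$ minus that of $\max(X_1,X_2)$. By (A.11), each of these gives mass at most $4\kappa$ to $E$. Split each into the part generated by its mass in $E$ and a remainder. We bound the Lebesgue $L_2$ bracketing entropy at scale $z$ in three pieces.

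* The first part is monotone and bounded by $4\kappa$. Its entropy is $\lesssim\kappa/z$.
* On $T\setminus E$, which has measure at most $3\kappa$, the remainder has entropy $\lesssim\sqrt\kappa/z$ by (T4).
* On $E$, the remainder is monotone and constant on each of the $m\le1/\Delta$ intervals $I^\circ$. Round its values to multiples of $z$, and put $k=\lfloor1/z\rfloor$. The number of brackets needed is at most
$$\binom{m+k}{m}=\sum_i\binom mi\binom ki\le e^{2\sqrt{mk}}.$$

The total entropy is $\lesssim\sqrt\kappa/z+(\Delta z)^{-1/2}$. Passing to $m_F$ and $L_2(P)$ multiplies bracket sizes by $O(\sqrt\theta)$. Since $\Delta^2\asymp r\asymp\rho$, the entropy integral satisfies
$$\mathcal I\lesssim\sqrt r+(\kappa\theta r)^{1/4}+\theta^{1/8}\Delta^{-1/4}r^{3/8}\lesssim\sqrt n\,\rho\,\big(\kappa^{1/4}+\theta^{-1/8}\big).$$
By (T1) and $\theta\ge A_1^3$,
$$\mathbb EY'\lesssim\rho\,\big(\kappa^{1/4}+A_1^{-3/8}\big).$$

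Now choose $\kappa$ small and then $A_1$ large, so that the requirements of Step 4 hold and $\mathbb EY'\le a_2\rho/4$. Markov's inequality and (A.13) show that $\hat F_n$ is close with probability at most $1/4+o(1)$.

In both cases, the marginal loss is at least a constant multiple of $\rho$ with probability at least $1/2$. The theorem follows with $B_0=1/\kappa$. ∎
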